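\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dg}{\dagger}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Ent}{Ent}

\title{An Inverse Theorem for the Slater Ansatz}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard way to show that an antisymmetric function needs many Slater determinants is to flatten it into a matrix of large rank. We prove a converse that holds for every antisymmetric function. Suppose that a function of $N$ fermions in $M$ orbitals has a particle flattening whose entropy exceeds that of one determinant by $\Delta$. Then it is approximated to any constant error by $\exp(O((1+\Delta)\log^2M))$ determinants, with coefficients whose total size obeys the same bound. It follows that cancellation gives the Slater ansatz at most a quasi-polynomial advantage: in any spatial dimension, every normalized sum of $L$ determinants has overlap $(2L)^{-O(\log^2(2NL))}$ with a single determinant. It also follows that the singular values of one matrix determine the logarithm of the approximate Slater rank, up to polylogarithmic factors and an additive $\tilde O(\sqrt N)$.
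\end{abstract}

\section{Introduction}

The wavefunction of $N$ fermions changes sign when two particles are exchanged. The simplest model with this symmetry is the Slater ansatz,
\[
F=\sum_{l=1}^L \alpha_l\, f^l_1\wedge\dots\wedge f^l_N ,
\]
in which the orbitals $f_n^l$ and the coefficients $\alpha_l$ are all free. It plays the role of a shallow network of width $L$. Optimized expansions with a few hundred terms are very accurate for small molecules \cite{giuliani}, while large systems are expected to meet an exponential wall \cite{kohn}.

Zweig and Bruna \cite{zb} separated this model from the Jastrow ansatz. They built one Jastrow function, rearranged its coefficients into a matrix, and deduced from the singular values that exponentially many determinants are needed.\footnote{The version of \cite{zb} that we use states the bound $e^{N^2}$. Its count includes partitions with more than $N$ parts, whose Schur polynomials vanish. Without these the argument gives $e^{\Omega(N\log N)}$. That is the right order, since the normalized function is well approximated using $\mathrm{poly}(N)$ Fourier modes. Nothing below depends on this.} Their example raises a general question: \emph{which} antisymmetric functions can the Slater ansatz represent efficiently? A large flattening is one obstruction, and there could be others that flattenings do not see.

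Two difficulties stand in the way of an answer. First, a single determinant is already highly entangled. Its flattening has rank $2^N$, so the useful information is a small excess over an exponentially large background. Second, nearly parallel determinants with huge coefficients can cancel and leave a function that resembles none of them. It is therefore not even clear that a short expansion has appreciable overlap with any determinant.

\paragraph{Main Contribution:} We show that, up to logarithmic factors in the exponent, flattening is the only obstruction. For an arbitrary antisymmetric function on $M$ orbitals:
\begin{itemize}
\item If its flattening has excess entropy $\Delta$, then it is close to a sum of $\exp(O((1+\Delta)\log^2M))$ determinants, with the same bound on the sum of the absolute coefficients.
\item If its overlap with every determinant is at most $e^{-\Gamma}$, then approximating it takes $\exp(\Omega(\Gamma/\log^2M))$ determinants, however they cancel.
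\item When $M=\mathrm{poly}(N)$, every lower bound beyond $\exp(\tilde O(\sqrt N))$ on the number of determinants can be proved by flattening and SVD, with a loss of $O(\log^2N)$ in the exponent.
\end{itemize}

\section{Related Work}

\subsection{Lower Bounds for Fermionic Ans\"atze}
Besides \cite{zb}, exponential rank lower bounds were recently obtained for tensor powers of non-Gaussian states by Wei, Wu, Liu and Liu \cite{wei} and by Reardon-Smith \cite{reardon}. These results concern particular targets, and go in the direction opposite to ours. With unrestricted symmetric prefactors, two determinants are variationally complete \cite{carleo}.

\subsection{Structure of Weakly Correlated States}
Particle entanglement is reviewed in \cite{haque}. Carlen, Lieb and Reuvers \cite{clr} conjectured that determinants minimize the two-particle entropy; see also \cite{lemm,visconti}. The inequality $\Delta\ge0$ below is an averaged statement of this kind. Our subject is the structure of states whose entropy exceeds the minimum by a possibly large amount.

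The closest structural results that we know are of two types. Two-copy tests show that a state which almost always passes is close to a \emph{single} determinant or Gaussian state \cite{rad,briet,iyer,west}. Cao, Tang and Eisert \cite{cao} obtain short expansions when the one-particle density matrix is nearly a projection. Both hypotheses can fail already for a sum of two determinants. The relation between rank and fidelity has also been studied for stabilizer states \cite{sinha}.

\subsection{Techniques}
Our theorem is in the spirit of the decompositions of low-complexity measures into nearly product measures by Eldan \cite{eldan} and Austin \cite{austin}. The first step of the proof is modelled on the spectral proof of the Erd\H{o}s--Ko--Rado theorem and its stability version \cite{friedgut}. We also use the Petz recovery map \cite{petz}, the tensorization method of Beigi, Datta and Rouz\'e \cite{bdr}, Maurey's sampling argument \cite{pisier}, and the Chebyshev projectors used to prove area laws \cite{aklv}.

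\section{Preliminaries and Main Theorem}

Logarithms are natural. We write $S$ for von Neumann entropy, $D(\cdot\|\cdot)$ for relative entropy and $h$ for binary entropy. The constants in $C$, $O(\cdot)$ and $\lesssim$ are absolute.

\subsection{The Slater Ansatz}
Let $\cH$ be a complex Hilbert space of orbitals, of dimension $M\ge2$, and let $1\le N\le M$. Antisymmetric functions are vectors in $\Lambda^N\cH$. A \emph{determinant} is a unit vector of the form $f_1\wedge\dots\wedge f_N$. For a unit vector $\psi$, let $L_\epsilon(\psi)$ be the least $L$ such that some linear combination of $L$ determinants is within distance $\epsilon$ of $\psi$. Orbitals outside $\cH$ would not help, because they can be projected onto $\cH$.

We also use the analogue of the relative entropy of entanglement,
\[
R(\psi)=\min_\Omega\ -\la\psi,(\log\Omega)\psi\ra ,
\]
where $\Omega$ ranges over convex combinations of projections onto determinants.

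For an orthogonal projection $Q$ on $\cH$, the operator $\cN_Q^\perp$ counts the particles outside the range of $Q$. If $\rank Q=N$, this is the excitation level relative to the determinant that fills $Q$.

\subsection{The Flattening}
Let $\cF=\bigoplus_j\Lambda^j\cH$. The map $v\mapsto(v,v)/\sqrt2$ induces an isometry
\[
V:\Lambda^N\cH\to\Lambda(\cH\oplus\cH)\cong\cF\otimes\cF .
\]
The \emph{flattening} of $\psi$ is $V\psi$, read as a matrix. Its $j$th block is the matrix $\psi(x_1,\dots,x_j\,;\,x_{j+1},\dots,x_N)$, multiplied by $(2^{-N}\binom Nj)^{1/2}$. The flattening of a determinant has rank $2^N$.

Let $\rho_j$ be the $j$-particle reduced density matrix of $\psi$, with trace one. Keeping each particle with probability $t$ produces the state
\[
\sigma_t=\bigoplus_j\binom Nj t^j(1-t)^{N-j}\rho_j .
\]
Define the \emph{excess entropy}
\[
\Delta_t=S(\sigma_t)-Nh(t)=\E_{j\sim\mathrm{Bin}(N,t)}\Big[S(\rho_j)-\log\binom Nj\Big],\qquad \Delta(\psi)=\Delta_{1/2}.
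\]
It is a polynomial in $t$. The eigenvalues of $\sigma_{1/2}$ are the squared singular values of $V\psi$. Hence
\begin{equation}\label{eq:easy}
\Delta(\psi)\le\log\big(2^{-N}\rank V\psi\big)\le\log L\quad\text{if $\psi$ is a combination of $L$ determinants.}
\end{equation}

\subsection{Theorem Statement}

\begin{theorem}\label{thm:main}
Every unit vector $\psi\in\Lambda^N\cH$ satisfies
\[
0\le\Delta(\psi)\le R(\psi)\le C\,(1+\Delta(\psi))\log^2M .
\]
Writing $R=R(\psi)$, some determinant $A$ has $|\la A,\psi\ra|^2\ge e^{-R}$. For each $0<\epsilon<1$ there are determinants $A_l$ and coefficients $\alpha_l$ with
\[
\Big\|\psi-\sum_{l\le L}\alpha_lA_l\Big\|\le2\epsilon,\qquad L\le\big\lceil\epsilon^{-2}e^{R/\epsilon^2}\big\rceil,\qquad\sum_l|\alpha_l|\le e^{R/2\epsilon^2}.
\]
\end{theorem}

The upper bound on $R$ comes from a structural statement. Informally, $\psi$ consists of $O((1+\Delta)\log M)$-fold excitations of $M^{O(1+\Delta)}$ reference determinants.

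\begin{theorem}\label{thm:structure}
For every unit $\psi\in\Lambda^N\cH$ there is a finitely supported distribution on rank-$N$ projections $Q$ such that
\[
-\big\la\psi,\log\big(\E\,e^{-\cN_Q^\perp/4}\big)\psi\big\ra\le C\,(1+\Delta(\psi))\log M .
\]
\end{theorem}

The first consequence limits the effect of cancellation.

\begin{corollary}\label{cor:cancel}
Let $F$ be a unit vector that is a linear combination of $L$ determinants, with orbitals in any Hilbert space.
\begin{enumerate}
\item[(a)] The overlap and approximation statements of Theorem~\ref{thm:main} hold for $F$ with $R=C\log(2L)\log^2(2NL)$.
\item[(b)] Let $\psi\in\Lambda^N\cH$ be a unit vector with $|\la A,\psi\ra|\le e^{-\Gamma}$ for all determinants $A$. If $|\la F,\psi\ra|\ge3\epsilon$, then
$\log(2L)\ge\epsilon^2\big(\Gamma-\log(1/\epsilon)\big)/(C\log^2M)$.
\end{enumerate}
\end{corollary}

The second concerns the SVD method. Let $r_\epsilon(\psi)$ be $2^{-N}$ times the least rank of a matrix within Frobenius distance $\epsilon$ of $V\psi$. This number is read off from the singular values.

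\begin{corollary}\label{cor:svd}
For unit $\psi\in\Lambda^N\cH$ and $0<\epsilon<1/2$,
\[
r_\epsilon(\psi)\le L_\epsilon(\psi),\qquad
\log L_{2\epsilon}(\psi)\le C\epsilon^{-2}\big(\log(1+r_\epsilon(\psi))+\sqrt N\log^2M\big)\log^2M .
\]
\end{corollary}

\subsection{Splitting the Particles}\label{sec:fock}

Let $c_1,\dots,c_M$ be the annihilation operators on $\cF$ for an orthonormal basis of $\cH$, and let $\cN=\sum_ac_a^\dg c_a$. An operator is \emph{neutral} if it commutes with the particle number. All our density matrices are neutral, and we choose their eigenvectors with definite particle number. We identify the Fock space of a direct sum with a tensor product by the Jordan--Wigner map. Neutral operators of a summand then act on that factor alone.

\paragraph{Parties.} We work in $\Lambda(\cH\otimes\mathbb C^8)$. For $e\in\mathbb R^8$, let $c_a(e)$ annihilate the $a$th orbital tensored with $e$. For unit $e$, the rule $c_a\mapsto c_a(e)$ extends to a representation $X\mapsto X(e)$ of the operators on $\cF$. Fix a unit vector $e_0$, and let $\Psi$ be $\psi$ placed in $\cH\otimes e_0$.

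A \emph{party of size $t$} is a unit vector $e=\sqrt t\,e_0+\sqrt{1-t}\,g$ with $g\perp e_0$. It satisfies $\la\Psi,X(e)\Psi\ra=\Tr\sigma_tX$. We write $X\Psi$ for $X(e)\Psi$ when the party is understood. Let $\Pi_n$ project onto the states with $n$ particles in $\cH\otimes e_0^\perp$, and put
\[
q=q_t=\frac t{1-t},\qquad T=\sum_n(-q)^n\Pi_n .
\]

A \emph{family} $\eta=(\eta_a)_{a\le M}$ is a tuple of operators on $\cF$ that lower $\cN$ by one. We write $\eta\Psi=\bigoplus_a\eta_a\Psi$ and $\eta^\dg\Psi=\bigoplus_a\eta_a^\dg\Psi$, and use the same convention for matrices of operators. The family $c$ satisfies $c\Psi=\Pi_0c\Psi$ and $\|c\Psi\|^2=tN$, and $c\Psi$ is the same for all parties of size $t$.

\begin{lemma}\label{lem:anti}
For $0<t\le1/2$ and every family $\eta$, we have $\la\eta\Psi,T\eta\Psi\ra=-\la\eta^\dg\Psi,T\eta^\dg\Psi\ra$.
\end{lemma}
\begin{proof}
Choose a second party $e'=\sqrt t\,e_0+\sqrt{1-t}\,g'$ orthogonal to $e$. Then $\la g,g'\ra=-q$. The vector $X(e')\Psi$ is obtained from $X(e)\Psi$ by moving every particle along $g$ to $g'$. Thus $\la X(e')\Psi,X(e)\Psi\ra=\la X\Psi,TX\Psi\ra$ for every $X$. Now use that $\eta_a(e')^\dg$ and $\eta_a(e)$ anticommute.
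\end{proof}

\paragraph{Loss.} For orthonormal $\tilde e,\hat e$, let $\Phi_\tau^*(X)$ be the compression of $X(\sqrt\tau\,\tilde e+\sqrt{1-\tau}\,\hat e)$ to the vacuum of the $\hat e$-modes, regarded as an operator of the $\tilde e$-modes. The dual channel $\Phi_\tau$ keeps each particle with probability $\tau$. For $t\le u<1$ we transport a family from size $t$ to size $u$ by
\[
\eta^{(u)}=\sqrt{u/t}\ \Phi_{t/u}^*(\eta),\qquad\text{so that } c^{(u)}=c .
\]
Take $\tilde e$ of size $u$ and $\hat e\perp e_0,\tilde e$. Projecting $g$ away from $\hat e$ multiplies its squared length by $q_t/q_u$. Therefore
\begin{equation}\label{eq:transport}
\|\Pi_n\eta^{(u)}\Psi\|^2=\frac ut\Big(\frac{q_t}{q_u}\Big)^n\|\Pi_n\eta\Psi\|^2 ,
\end{equation}
with size $u$ on the left and size $t$ on the right. The same identity holds for the adjoints.

\paragraph{A quadratic problem.} Let $\varrho$ be a state on $\cF$ with eigenvalues $\lambda_i$ and eigenvectors $|i\ra$. For $s>0$ set
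\[
\|\eta\|_{s,\varrho}^2=\sum_a\Tr\varrho(\eta_a^\dg\eta_a+s\eta_a\eta_a^\dg),\qquad
J_{s,\varrho}(\eta)=\sum_a\Tr\varrho\big((c_a-\eta_a)^\dg(c_a-\eta_a)+s\eta_a\eta_a^\dg\big).
\]
Completing the square in each matrix entry gives
\begin{equation}\label{eq:square}
J_{s,\varrho}(\eta)=G_s(\varrho)+\|\eta-\xi_{s,\varrho}\|^2_{s,\varrho},
\end{equation}
where, with $0/0=0$,
\[
\la j|(\xi_{s,\varrho})_a|i\ra=\frac{\lambda_i\la j|c_a|i\ra}{\lambda_i+s\lambda_j},\qquad
G_s(\varrho)=\sum_{a,i,j}\frac{s\lambda_i\lambda_j}{\lambda_i+s\lambda_j}|\la j|c_a|i\ra|^2 .
\]

Let $\varrho_t=\Phi_t(\varrho_1)$ with $\varrho_1$ neutral. The map $X\mapsto\sum_ac_aXc_a^\dg$ is $j$ times the one-particle partial trace on the $j$-particle sector. So for $0<t<1$ the support of $\varrho_t$ is constant and invariant under each $c_a$, and $t\varrho_t'=\cN\varrho_t-\sum_ac_a\varrho_tc_a^\dg$. In the eigenbasis of $\varrho_t$ this yields
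\begin{equation}\label{eq:slope}
t\frac{d}{dt}S(\varrho_t)=\sum_{a,i,j}\lambda_i|\la j|c_a|i\ra|^2\log\frac{\lambda_j}{\lambda_i}
=\int_0^\infty\Big(G_s(\varrho_t)-\frac{s\Tr\varrho_t\cN}{1+s}\Big)\frac{ds}s .
\end{equation}

\section{Proof Sketch}

Suppose first that $\psi$ is a superposition of a few distant determinants with occupied spaces $P_l$. A constant fraction of the particles then determines $l$. Thus ``the occupied space'' is a matrix-valued observable, on which disjoint parties agree. We will recover such an observable from the entropy alone.

For a determinant, removing a particle from $\sigma_t$ multiplies the eigenvalue by exactly $1/q$. Lemma~\ref{lem:anti} shows that this is extremal, and that a small $\Delta$ forces almost every removal to have almost this ratio. Damping the other removals gives a family $\xi\approx c$. For a determinant, $\xi^\dg$ creates particles only in the occupied space, so the anticommutators $\{c_b,\xi_a^\dg\}$ are the entries of its projection. In general we turn these anticommutators into a Hermitian matrix of observables $K$, on which disjoint parties agree up to total squared error $O(1+\Delta)$.

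The $M^2$ entries of $K$ need not commute. However, their redundancy lets the Petz map copy them at a small cost. After $O(\log M)$ rounds of copying we measure each entry on its own copy, and obtain a classical matrix $P$. Given $P$, almost all particles lie in a subspace $Q$ of dimension about $N$.

The outcome $P$ may also reveal irrelevant information, which would make the number of references too large. We erase it by repeatedly discarding and regrowing particles, and a logarithmic Sobolev inequality shows that $O(\log M)$ rounds suffice. Finally we reassemble $\psi$ from eight parties.

\section{Proof}

Fix $\psi$, and write $\Delta=\Delta(\psi)$ and $k=1+\Delta$.

\subsection{The slope of the entropy}

In the eigenbasis of $\sigma_t$, draw a pair $(i,j)$ with probability $(tN)^{-1}\sum_a\lambda_i|\la j|c_a|i\ra|^2$. Put
\[
\omega=\lambda_j/\lambda_i\in(0,\infty),\qquad x=\frac1{1+\omega}.
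\]

\begin{lemma}\label{lem:slope}
For $0<t\le1/2$ we have $\Delta_t'\ge0$, and hence $0\le\Delta_t\le\Delta$. For $1/8\le t\le1/3$,
\[
0\le t-\E x\lesssim\Delta_t'/N,\qquad\E(x-t)^2\lesssim\Delta_t'/N .
\]
\end{lemma}
\begin{proof}
For a function $F$ of $\omega$, let $c^F$ be the family with entries $F(\lambda_j/\lambda_i)\la j|c_a|i\ra$ on $\supp\sigma_t$ and zero elsewhere. Then
\begin{equation}\label{eq:F}
\|c^F\Psi\|^2=tN\,\E|F|^2,\qquad\|(c^F)^\dg\Psi\|^2=tN\,\E\,\omega|F|^2 .
\end{equation}
On the finite-dimensional space $L^2(\omega)$, define a Hermitian operator $\kappa$ by $tN\la F,\kappa F\ra=\la c^F\Psi,Tc^F\Psi\ra$. We have $-q\le T\le1$ and $Tc\Psi=c\Psi$. Together with Lemma~\ref{lem:anti} this gives
\[
\kappa\mathbf 1=\mathbf 1,\qquad-q\le\kappa\le1,\qquad-\omega\le\kappa\le q\omega .
\]
The second relation implies $\kappa^2\le q+(1-q)\kappa$. The third, applied to $\omega^{-1/2}\kappa\omega^{-1/2}$, implies $\kappa\omega^{-1}\kappa\le q\omega-(1-q)\kappa$. Adding these to $r\kappa^2\le r$, we get for all $r\ge0$
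\[
\kappa\,(r+1+\omega^{-1})\,\kappa\le r+q+q\omega .
\]
Now use $\la\mathbf 1,B^{-1}\mathbf 1\ra=\max_F\big(2\,\mathrm{Re}\la\mathbf 1,F\ra-\la F,BF\ra\big)$ for $B>0$, and $\la\mathbf 1,F\ra=\la\mathbf 1,\kappa F\ra$. It follows that
\[
\delta(r):=\E\Big[\frac1{r+1+\omega^{-1}}-\frac1{r+q+q\omega}\Big]\ge0 .
\]
By \eqref{eq:slope}, $\int_0^\infty\delta(r)\,dr=\E\log(q\omega)=\Delta_t'/N$. This proves the first claim, as $\Delta_0=0$.

Let $W_r(x)=(1+r(1-x))(1+rx/q)$. Direct calculation gives $t\delta(r)=\E[(t-x)/W_r(x)]$, and therefore
\[
tW_r(t)\delta(r)=\E(t-x)+\frac rq\,\E\Big[(t-x)^2\,\frac{1-q+r(1-x-t)}{W_r(x)}\Big].
\]
The first term on the right is $t\delta(0)\ge0$. For $r\in[1/2,1]$ and $t\le1/3$, the numerator in the second is at least $1-q-t\ge1/6$. Integrate over $r\in[1/2,1]$.
\end{proof}

\subsection{Building an observable for the occupied space}

We now fix $t\in[1/8,1/6]$ such that
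\begin{equation}\label{eq:goodt}
\Delta_t'\lesssim k,\qquad|\Delta_t''|\lesssim k .
\end{equation}
To find it, pick $t_1$ in the middle third of the interval with $\Delta_{t_1}'\le72\Delta$, and minimize $\Delta_t'+72^3k(t-t_1)^2$ over the interval. Since $\Delta'\ge0$, the minimum is interior, and \eqref{eq:goodt} follows.

Write $\sigma=\sigma_t$, $\xi_s=\xi_{s,\sigma}$ and $\xi=\xi_1/t$. In the notation of \eqref{eq:F}, $\xi_s=c^{1/(1+s\omega)}$ and $\xi=c^{x/t}$. For a family $\eta$ let $(\partial\eta)_{ba}=\{c_b,\eta_a^\dg\}$. Since $c_b(g)\Psi=0$,
\begin{equation}\label{eq:grad}
c_b(g)\,\eta_a^\dg\Psi=\sqrt{1-t}\,(\partial\eta)_{ba}\Psi,\qquad
(1-t)\|\Pi_{n-1}(\partial\eta)\Psi\|^2=n\|\Pi_n\eta^\dg\Psi\|^2 .
\end{equation}
Put $z=\Pi_0(\partial\xi)\Psi$. This matrix of vectors is the same for all parties $e$ of size $t$, and
\begin{equation}\label{eq:levelone}
\Pi_1\xi_a(e)^\dg\Psi=\sum_bc_b(e-\sqrt t\,e_0)^\dg z_{ba}.
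\end{equation}

\begin{lemma}\label{lem:K}
We have $\|(\xi-c)\Psi\|^2\lesssim k$ and $\|(1-\Pi_1)\xi^\dg\Psi\|^2\lesssim k$. Moreover, there are neutral operators $K_{ab}=K_{ba}^\dg$ on $\supp\sigma$ with $\|K\Psi-z\|^2\lesssim k$.
\end{lemma}
\begin{proof}
The first bound is \eqref{eq:F} with Lemma~\ref{lem:slope}. For the second, put $\phi=\E x$. Lemma~\ref{lem:anti} gives
\[
\la\xi\Psi,(q+T)\xi\Psi\ra+\la\xi^\dg\Psi,(q+T)\xi^\dg\Psi\ra=q\|\xi\|_{1,\sigma}^2=qN\phi/t .
\]
We have both $q+T\ge(1+q)\Pi_0$ and $q+T\ge(q-q^3)(1-\Pi_1)$. Also $\|\Pi_0\xi\Psi\|^2\ge|\la c\Psi,\xi\Psi\ra|^2/(tN)=N\phi^2/t$. Hence
\[
(q-q^3)\|(1-\Pi_1)\xi^\dg\Psi\|^2\le(N\phi/t)(1+q)(t-\phi)\lesssim k .
\]

The matrix $\partial\xi$ is not Hermitian. To correct this we use all values of $s$ at once.

\emph{Step 1: an integrated estimate.} Let $\theta_s=q/(q+s)$. We claim that
\begin{equation}\label{eq:int}
\int_0^\infty\|(\partial\xi_s)\Psi-\theta_sz\|^2ds\lesssim k .
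\end{equation}
By \eqref{eq:F},
\begin{equation}\label{eq:int0}
\int_0^\infty\|(\xi_s-\theta_s\xi)^\dg\Psi\|^2ds=tN\,\E\Big[\omega\int_0^\infty\Big(\frac1{1+s\omega}-\frac{\theta_s}{t(1+\omega)}\Big)^2ds\Big]\lesssim k .
\end{equation}
Indeed, the bracket is bounded uniformly in $\omega$, and for $q\omega\in[1/2,2]$ the integrand is $O((x-t)^2(1+s)^{-2})$. So the bracket is $O((x-t)^2)$. By \eqref{eq:grad}, this proves the $\Pi_0$ part of \eqref{eq:int}.

For the other part put $w_n=\int_0^\infty\|\Pi_n\xi_s^\dg\Psi\|^2ds$. By \eqref{eq:grad} we must bound $\sum_{n\ge2}nw_n$. By \eqref{eq:F}, $\sum_nw_n=tN$. By \eqref{eq:int0} and the second bound of the lemma, $w_0\lesssim k$. For $u>t$, use $\xi_s^{(u)}$ as a trial family for $G_s(\sigma_u)$. Then \eqref{eq:transport} gives
\[
\frac{G_s(\sigma_u)}u\le\frac{G_s(\sigma_t)}t-\frac st\sum_n\big(1-(q_t/q_u)^n\big)\|\Pi_n\xi_s^\dg\Psi\|^2 .
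\]
Integrate against $ds/s$, apply \eqref{eq:slope}, divide by $u-t$ and let $u\downarrow t$. We obtain
\[
\sum_nnw_n\le-t^2(1-t)\frac{d^2}{dt^2}S(\sigma_t)=tN-t^2(1-t)\Delta_t'' .
\]
Thus $\sum_{n\ge2}nw_n\le2\big(\sum_n(n-1)w_n+w_0\big)\lesssim k$, which proves \eqref{eq:int}.

Choose $s_0\in[1,2]$ where the integrand of \eqref{eq:int} is $O(k)$, and set $X=\partial\xi_{s_0}/\theta_{s_0}$. Then
\begin{equation}\label{eq:X}
\|X\Psi-z\|^2\lesssim k,\qquad\int_0^\infty\|(\partial\xi_s-\theta_sX)\Psi\|^2ds\lesssim k .
\end{equation}

\emph{Step 2: symmetrization.} The entries of $\partial\xi_s$ preserve $\supp\sigma$. For $\lambda_i,\lambda_j>0$,
\[
\la j|(\partial\xi_s)_{ba}|i\ra=\sum_m\frac{\lambda_m\la j|c_b|m\ra\la m|c_a^\dg|i\ra}{\lambda_m+s\lambda_i}+\sum_m\frac{\lambda_j\la j|c_a^\dg|m\ra\la m|c_b|i\ra}{\lambda_j+s\lambda_m}.
\]
With $\nu=\lambda_j/\lambda_i$, this formula shows that
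\[
\la j|(\partial\xi_s)_{ba}|i\ra=\overline{\la i|(\partial\xi_{s/\nu})_{ab}|j\ra}.
\]
Let $\alpha=\la j|X_{ba}|i\ra$ and $\beta=\overline{\la i|X_{ab}|j\ra}$. In \eqref{eq:X}, these two entries carry the weights $\lambda_i$ and $\lambda_j$. The substitution $s\mapsto s/\nu$ turns $\lambda_j\,ds$ into $\lambda_i\,ds$. So the triangle inequality gives
\[
\sum_{a,b,i,j}\lambda_i\int_0^\infty|\theta_s\alpha-\theta_{s/\nu}\beta|^2ds\lesssim k .
\]
On $0\le s\le s_1:=q\min(1,\nu)$, the function $\theta_s\alpha-\theta_{s/\nu}\beta$ is a ratio with numerator $\alpha-\beta+\gamma s$, for some $\gamma$, and denominator in $[1,4]$. For every $\gamma$, $\int_0^{s_1}|\alpha-\beta+\gamma s|^2ds\ge s_1|\alpha-\beta|^2/4$. Hence $\sum\lambda_i\min(1,\nu)|\alpha-\beta|^2\lesssim k$.

Define $\la j|K_{ba}|i\ra=(\lambda_i\alpha+\lambda_j\beta)/(\lambda_i+\lambda_j)$. Then $K_{ab}=K_{ba}^\dg$. Since $(\nu/(1+\nu))^2\le\min(1,\nu)$, we also have $\|(K-X)\Psi\|^2\lesssim k$.
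\end{proof}

\subsection{From operators to a classical matrix}

Expand $K=\sum_{\mu\le M^2}Y_\mu\otimes f_\mu$ in an orthonormal basis $(Y_\mu)$ of Hermitian $M\times M$ matrices. The $f_\mu$ are neutral Hermitian operators on $\supp\sigma$. Let $e_1,e_2,e_3$ be orthogonal parties of size $t$. Since $z$ does not depend on the party, Lemma~\ref{lem:K} gives
\begin{equation}\label{eq:agree}
\sum_\mu\delta_\mu\lesssim k,\qquad\text{where }\delta_\mu=\|(f_\mu(e_1)-f_\mu(e_3))\Psi\|^2 .
\end{equation}

Let $\varrho$ be the joint state of $e_1$ and $e_2$, on $\cF\otimes\cF$. On operators supported on $\supp\sigma$, consider the Petz channel
\[
\cR(X)=\varrho^{1/2}\big(\sigma^{-1/2}X\sigma^{-1/2}\otimes I\big)\varrho^{1/2},\qquad\cR(\sigma)=\varrho .
\]
On $\supp\varrho$, all particles lie along $(e_1+e_2)/\sqrt2$, which is a party of size $2t$. We may thus regard the outputs of $\cR$ as states of that party, with $\varrho$ corresponding to $\sigma_{2t}$. For neutral $X$, both marginals of $\cR(X)$ equal $\cL(X):=\Phi_{1/2}\cR(X)$.

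Equip the neutral Hermitian operators on $\supp\sigma$ with the inner product $(f,f')=\Tr\sigma^{1/2}f\sigma^{1/2}f'$. Then
\[
(f,\cL^*f')=\Tr\varrho^{1/2}(f\otimes I)\varrho^{1/2}(f'\otimes I).
\]
So the unital positive map $\cL^*$ is self-adjoint, with spectrum in $[0,1]$. Write $\Psi$ in its Schmidt basis between $\{e_1,e_2\}$ and the remaining modes. The arithmetic--geometric mean inequality, applied to each matrix entry, gives
\[
2\la f(e_1)\Psi,f(e_3)\Psi\ra\le(f,\cL^*f)+\Tr\sigma f^2 .
\]
That is, $(f_\mu,\cL^*f_\mu)\ge\Tr\sigma f_\mu^2-\delta_\mu$. We also have $(f,f)\le\Tr\sigma f^2$, and $\lambda^n\ge n\lambda-(n-1)$ on $[0,1]$. Therefore
\begin{equation}\label{eq:slow}
(f_\mu,\cL^{*n}f_\mu)\ge\Tr\sigma f_\mu^2-n\delta_\mu\qquad(n\ge1).
\end{equation}

Let $\ell=\lceil2\log_2M\rceil$. Apply $\cR$ along a binary tree of depth $\ell$, and measure each $f_\mu$ on a different leaf. Collect the outcomes $P_\mu$ in the Hermitian matrix $P=\sum_\mu P_\mu Y_\mu$. This defines a finite measurement $\{E_P\}$ on $\supp\sigma$. The $E_P$ are neutral, because every step commutes with phase rotations, and
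\[
\sum_PP_\mu E_P=\cL^{*\ell}(f_\mu),\qquad\sum_PP_\mu^2E_P=\cL^{*\ell}(f_\mu^2).
\]
Give $P$ the probability $\pi_P=\Tr\sigma E_P$, write $\E_P$ for the expectation, and set $\sigma_{0,t}^P=\sigma^{1/2}E_P\sigma^{1/2}/\pi_P$. For $m\ge1$ and $u\le2t$ define
\[
\sigma_{m,u}^P=\Phi_{u/2t}\,\cR\,\cL^{m-1}(\sigma_{0,t}^P).
\]
Then $\E_P\sigma_{m,u}^P=\sigma_u$ and $\sigma_{m,t}^P=\cL^m(\sigma_{0,t}^P)$. By \eqref{eq:agree} and \eqref{eq:slow},
\begin{equation}\label{eq:err}
\E_P\sum_\mu\Tr\sigma_{m,t}^P(f_\mu-P_\mu)^2=2\sum_\mu\big(\Tr\sigma f_\mu^2-(f_\mu,\cL^{*(m+\ell)}f_\mu)\big)\lesssim k(m+\ell).
\end{equation}

Let $Pc$ be the family $(Pc)_a=\sum_bP_{ab}c_b$.

\begin{lemma}\label{lem:linear}
For $m\ge1$, we have $\E_P\|\xi-Pc\|_{1,\sigma_{m,t}^P}^2\lesssim k(m+\ell)$.
\end{lemma}
\begin{proof}
The states $\sigma_{m,2t}^P$ average to $\varrho$, which $\Psi$ purifies. So they are the conditional states of a measurement $\{Z_P^2\}$, with $Z_P\ge0$, on the modes orthogonal to $e_1,e_2$. These states are neutral and $\Psi$ has a fixed particle number, so averaging over phases makes $Z_P$ neutral. It then commutes with all operators of $e_1$ and $e_2$.

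Let $\zeta=\xi-Pc$ and $\hat\zeta=\zeta(e_1)-\zeta(e_2)$. Odd operators of orthogonal parties anticommute, so
\[
\{\hat\zeta_a,\hat\zeta_a^\dg\}=\{\zeta_a,\zeta_a^\dg\}(e_1)+\{\zeta_a,\zeta_a^\dg\}(e_2).
\]
It therefore suffices to bound $\sum_P\big(\|\hat\zeta Z_P\Psi\|^2+\|\hat\zeta^\dg Z_P\Psi\|^2\big)$. Since $c(e_1)\Psi=c(e_2)\Psi$, the first sum is $\|(\xi(e_1)-\xi(e_2))\Psi\|^2\lesssim k$. By \eqref{eq:levelone} and Lemma~\ref{lem:K},
\[
\hat\zeta_a^\dg Z_P\Psi=\sum_bc_b(e_1-e_2)^\dg Z_P(z_{ba}-P_{ba}\Psi)
\]
up to errors of total squared norm $O(k)$. All the operators $c_b(e_1-e_2)$ annihilate the vectors $Z_P(z_{b'a}-P_{b'a}\Psi)$. So the right sides have total squared norm $2\sum_P\|Z_P(z-P\Psi)\|^2$. Replace $z$ by $K(e_1)\Psi$, at cost $O(k)$, and apply \eqref{eq:err}.
\end{proof}

\subsection{A logarithmic Sobolev inequality}

Inequalities of the next type go back to Gross \cite{gross}. We need a biased version with spectator modes, and prove it by the method of \cite{bdr}. We use King's theorem \cite[Theorem 1]{king}: if $f=(f_{xy})_{x,y\in\{0,1\}}$ is a positive semidefinite block matrix, then the $2\times2$ matrix of Schatten norms $m_p=(\|f_{xy}\|_p)$ is positive semidefinite, and $\|f\|_p\le\|m_p\|_p$ for $p\ge2$.

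Equality holds at $p=2$. Differentiating $\Tr f^p\le\Tr m_p^p$ there gives
\begin{equation}\label{eq:king}
\Ent(f^2)\le\Ent(m^2)+\sum_{x,y}\Ent(|f_{xy}|^2),
\end{equation}
where $m=m_2$ and $\Ent(Y)=\Tr Y\log Y-\Tr Y\log\Tr Y$.

\begin{lemma}\label{lem:lsi}
Let $1/8\le u\le1/3$ and $n\le M$. Put $H_n=-\sum_{a\le n}\big(c_a^\dg c_a\log u+c_ac_a^\dg\log(1-u)\big)$. Every $f\ge0$ on $\cF$ satisfies
\[
\mathcal D_n(f):=\Ent(f^2)+\Tr f^2H_n\le128\,\cE_n(f),\qquad\cE_n(f):=\sum_{a\le n}\|\sqrt{1-u}\,c_af-\sqrt u\,fc_a\|_2^2 .
\]
\end{lemma}
\begin{proof}
We induct on $n$, for all $M$ at once. For $n=0$ the claim is $\Ent(f^2)\le0$. Otherwise split $f$ into blocks according to the occupation of the first mode. By \eqref{eq:king},
\[
\mathcal D_n(f)\le\mathcal D_1(m)+\sum_{x,y}\mathcal D_{n-1}(|f_{xy}|).
\]
We check the reverse inequality for $\cE$. The term $a=1$ is
\[
\|f_{01}\|_2^2+\|\sqrt{1-u}\,f_{11}-\sqrt u\,f_{00}\|_2^2\ge m_{01}^2+(\sqrt{1-u}\,m_{11}-\sqrt u\,m_{00})^2=\cE_1(m).
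\]
For $a\ge2$, each block $X=f_{xy}$ contributes $\|\sqrt{1-u}\,c_aX\pm\sqrt u\,Xc_a\|_2^2$. Expand the squares and sum over the blocks, which include $X^\dg=f_{yx}$. The sum of the square terms is unchanged when each block is replaced by its modulus. For the cross terms, the SVD of $X$ gives
\[
2|\Tr X^\dg c_a^\dg Xc_a|\le\Tr|X|c_a^\dg|X|c_a+\Tr|X^\dg|c_a^\dg|X^\dg|c_a .
\]
Thus $\cE_n(f)\ge\cE_1(m)+\sum_{x,y}\cE_{n-1}(|f_{xy}|)$.

It remains to treat the $2\times2$ matrix $m$. Normalize $\Tr m^2=1$ and let $\tau=\mathrm{diag}(1-u,u)$. Then
\[
\mathcal D_1(m)=D(m^2\|\tau)\le\Tr(m^2-\tau)^2\tau^{-1}\le32\|m-\tau^{1/2}\|_2^2\le64\big(1-(\Tr m\tau^{1/2})^2\big)\le128\,\cE_1(m).\qedhere
\]
\end{proof}

\subsection{Erasing the irrelevant information}

Let $Q=Q(P)$ be the spectral projection of $P$ onto $[1/2,\infty)$. The information that $P$ carries about a party of size $u$ is
\[
\chi_m(u)=S(\sigma_u)-\E_PS(\sigma_{m,u}^P)=\E_PD(\sigma_{m,u}^P\|\sigma_u).
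\]
By data processing, $\chi_m$ is nondecreasing in $u$, and $\chi_m(2t)\le\chi_{m-1}(t)$. Also $\chi_0(t)\le M$.

\begin{lemma}\label{lem:info}
Let $m\ge1$ and $B=k(m+\ell)+\chi_{m-1}(t)-\chi_m(t)$. For some $u\in(t,2t)$,
\[
\E_P\Tr\sigma_{m,u}^P\cN_Q^\perp\lesssim B,\qquad|\E_P\rank Q-N|\lesssim B,\qquad\chi_m(u)\lesssim B .
\]
\end{lemma}
\begin{proof}
Both $\Delta_u'$ and $\chi_m'(u)$ are nonnegative. By Markov's inequality we can choose $u\in(t,2t)$ with $\Delta_u'\lesssim k$ and $\chi_m'(u)\lesssim B$. Abbreviate $\sigma^P=\sigma_{m,u}^P$. By \eqref{eq:slope} and \eqref{eq:square},
\[
u\chi_m'(u)=\int_0^\infty\big(G_s(\sigma_u)-\E_PG_s(\sigma^P)\big)\frac{ds}s,
\]
and the integrand is nonnegative. So for some $s\in[1,2]$,
\begin{equation}\label{eq:fisher}
G_s(\sigma_u)-\E_PG_s(\sigma^P)=\E_P\|\xi_{s,\sigma_u}-\xi_{s,\sigma^P}\|_{s,\sigma^P}^2\lesssim B .
\end{equation}
Put $\theta=u/(u+s(1-u))$.

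\emph{Step 1: moving to size $u$.} By \eqref{eq:F} and Lemma~\ref{lem:slope}, at size $t$ we have
\[
\|(c-u\xi)\Psi\|^2=t(1-u)^2N+O(k),\qquad\|\xi^\dg\Psi\|^2=(1-t)N+O(k).
\]
All but $O(k)$ of the second quantity lies in the range of $\Pi_1$. So \eqref{eq:transport} gives
\[
J_{1,\sigma_u}(u\xi^{(u)})\le u(1-u)^2N+u^2(1-u)N+O(k)=u(1-u)N+O(k).
\]
Lemma~\ref{lem:slope} at size $u$ gives $G_1(\sigma_u)=uN(1-\E x)\ge u(1-u)N$. Hence $\|u\xi^{(u)}-\xi_{1,\sigma_u}\|_{1,\sigma_u}^2\lesssim k$ by \eqref{eq:square}.

Next, $1/(1+s\omega)=x/(x+s(1-x))$. This is a smooth function of $x\in[0,1]$, and it differs from $\theta x/u$ by $O(x|x-u|)$. Using $1+s\omega\le2/x$ and Lemma~\ref{lem:slope} again,
\begin{equation}\label{eq:Gs}
\|\xi_{s,\sigma_u}-(\theta/u)\xi_{1,\sigma_u}\|_{s,\sigma_u}^2\lesssim k,\qquad G_s(\sigma_u)=(1-\theta)uN+O(k).
\end{equation}
Finally, Lemma~\ref{lem:linear} and the Schwarz inequality for the unital completely positive map $\Phi_{t/u}^*$ give $\E_P\|\xi^{(u)}-Pc\|_{1,\sigma^P}^2\lesssim B$. Combine these bounds with \eqref{eq:fisher}, and with $\|(c-\xi^{(u)})\Psi\|^2\lesssim k$. We obtain
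\begin{equation}\label{eq:two}
\E_P\|\xi_{s,\sigma^P}-\theta Pc\|_{s,\sigma^P}^2\lesssim B,\qquad\E_P\sum_a\Tr\sigma^P(c-Pc)_a^\dg(c-Pc)_a\lesssim B .
\end{equation}

\emph{Step 2: a scalar computation.} These sums do not depend on the orbital basis. For each $P$, use a basis that diagonalizes $P$, with eigenvalues $p_a$, and an eigenbasis of $\sigma^P$, with eigenvalues $\lambda_i$. Let the measure $\upsilon$ give the tuple $(P,a,i,j)$ the mass $\pi_P(\lambda_i+s\lambda_j)|\la j|c_a|i\ra|^2$. Put $y=\lambda_i/(\lambda_i+s\lambda_j)$ and $p=p_a$. Note that $\int y(1-y)\,d\upsilon=\E_PG_s(\sigma^P)$. Then \eqref{eq:fisher}--\eqref{eq:two} say that
\[
\int(y-\theta p)^2d\upsilon\lesssim B,\quad\int y(1-p)^2d\upsilon\lesssim B,\quad\int y\,d\upsilon=uN,\quad\int y^2d\upsilon=\theta uN+O(B).
\]
The second bound gives $\int_{p<1/2}y\,d\upsilon\lesssim B$, which is the first claim.

For $p\ge1/2$ we have $(y-\theta)^2\lesssim(y-\theta p)^2+y(1-p)^2$, as one sees by treating $y<\theta/4$ and $y\ge\theta/4$ separately. Hence $\int_{p\ge1/2}(y-\theta)^2d\upsilon\lesssim B$, and
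\[
\theta^2\upsilon(p\ge\tfrac12)=\int_{p\ge1/2}\big((y-\theta)^2+2\theta y-y^2\big)d\upsilon=\theta uN+O(B).
\]
On the other hand, $\{c_a,c_a^\dg\}=1$ gives $\upsilon(p\ge\frac12)=s\,\E_P\rank Q+(1-s)uN+O(B)$. Comparing the two expressions proves the second claim.

For the third, apply Lemma~\ref{lem:lsi} to $f=(\sigma^P)^{1/2}$ and the modes of $Q$. The average of $\cE(f)$ is
\[
\int_{p\ge1/2}\Big(\sqrt{(1-u)y}-\sqrt{u(1-y)/s}\Big)^2d\upsilon\lesssim\int_{p\ge1/2}(y-\theta)^2d\upsilon\lesssim B .
\]
Here we used $(\sqrt\alpha-\sqrt\beta)^2\le(\alpha-\beta)^2/(\alpha+\beta)$. By the first two claims, the average of $\Tr f^2H_{\rank Q}$ is $Nh(u)+O(B)$. So $\E_PS(\sigma^P)\ge Nh(u)-O(B)$, while $S(\sigma_u)\le Nh(u)+\Delta$.
\end{proof}

Since $\chi_m(t)\le\chi_m(u)$, the lemma gives an absolute constant $C_1$ with
\[
\chi_m(t)\le\frac{C_1}{1+C_1}\chi_{m-1}(t)+k(m+\ell).
\]
As $\chi_0(t)\le M$, some $m=O(\log M)$ has $\chi_{m-1}(t)\lesssim k\log M$. For this $m$ we have $B\lesssim k\log M$.

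From now on let $\sigma^P=\sigma_{m,1/8}^P$ and $\chi=\chi_m(1/8)$. Losing particles increases neither the information nor the number of particles outside $Q$, so
\begin{equation}\label{eq:final}
\chi+\E_P\Tr\sigma^P\cN_Q^\perp\lesssim k\log M .
\end{equation}

We can also make the rank of $Q$ exactly $N$. At least $(N-\rank Q)_+$ particles of $\psi$ lie outside $Q$, and each is kept with probability $1/8$. Thus $\log\Tr\sigma_{1/8}e^{-\cN_Q^\perp}\le-(N-\rank Q)_+/16$. Measuring $\cN_Q^\perp$ and using the Gibbs variational principle, we find
\[
(N-\rank Q)_+/16\le D(\sigma^P\|\sigma_{1/8})+\Tr\sigma^P\cN_Q^\perp .
\]
With Lemma~\ref{lem:info} this gives $\E_P|\rank Q-N|\lesssim k\log M$. Shrink or enlarge each $Q$ to rank $N$. This raises $\cN_Q^\perp$ by at most $|\rank Q-N|$, so \eqref{eq:final} still holds.

\subsection{Reassembling the function}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
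Let $\Theta=\E_P2^{-\cN_Q^\perp}$, a positive definite operator on $\cF$. Joint convexity gives $D(\sigma_{1/8}\|\Theta)\le\E_PD(\sigma^P\|2^{-\cN_Q^\perp})$. By \eqref{eq:final}, this means that
\[
-\Tr\sigma_{1/8}\log\Theta\le\chi+(\log2)\,\E_P\Tr\sigma^P\cN_Q^\perp\lesssim k\log M .
\]
Take an orthonormal basis $e_1,\dots,e_8$ of parties of size $1/8$. The operators $\Theta(e_i)$ commute, so $-\la\Psi,\log(\prod_i\Theta(e_i))\Psi\ra\lesssim k\log M$.

The operator $2^{-\cN_Q^\perp}$ is the exterior power of $(1+Q)/2$. Hence the compression of $\prod_i\Theta(e_i)$ to $\Lambda^N(\cH\otimes e_0)$ is $\E\,\Lambda^N((1+\bar Q)/2)$, where $\bar Q$ is the mean of eight independent copies of $Q$. The operator Jensen inequality gives
\[
-\Big\la\psi,\log\Big(\E\,\Lambda^N\frac{1+\bar Q}2\Big)\psi\Big\ra\lesssim k\log M .
\]

The eigenvalues $b_1\ge\dots\ge b_M$ of $\bar Q$ lie in $[0,1]$ and sum to $N$. Let $Q'$ project onto the first $N$ eigenvectors. Suppose that a set $I$ of $N$ indices has $r$ elements larger than $N$. Then
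\[
2\sum_{a\in I}(1-b_a)=\sum_{a\in I}(1-b_a)+\sum_{a\notin I}b_a\ge r(1-b_N)+rb_N=r ,
\]
so $\prod_{a\in I}(1+b_a)/2\le e^{-r/4}$. This says that $\Lambda^N((1+\bar Q)/2)\le e^{-\cN_{Q'}^\perp/4}$. The logarithm is operator monotone, so the distribution of $Q'$ proves the theorem.
\end{proof}

\subsection{Deriving the bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $Q$ from Theorem~\ref{thm:structure}. On $\Lambda^N\cH$, the operator $X_Q=M^{-2\cN_Q^\perp}$ is diagonal in a basis of determinants. Its trace is $Z=\sum_r\binom Nr\binom{M-N}rM^{-2r}\le e$. With $\gamma=1/(8\log M)<1$, operator concavity gives
\[
\E\,e^{-\cN_Q^\perp/4}=\E X_Q^\gamma\le(\E X_Q)^\gamma .
\]
So $\Omega=\E X_Q/Z$ shows that $R\le1+Ck\log^2M$.

For the lower bound let $\Omega=\sum_Ap_A|A\ra\la A|$ be optimal. Let $\Pi_A$ project onto the $2^N$-dimensional Fock space of the orbitals of $A$, and let $Y=\sum_Ap_A\Pi_A$. Then $V\Omega V^\dg\le Y\otimes I$ and $\Tr Y=2^N$. Operator monotonicity and the positivity of relative entropy give
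\[
R\ge-\Tr\sigma_{1/2}\log Y\ge S(\sigma_{1/2})-N\log2=\Delta .
\]
Lemma~\ref{lem:slope} showed that $\Delta\ge0$.

By Jensen's inequality, $\sum_Ap_A|\la A,\psi\ra|^2\ge e^{-R}$, which gives the overlap. Let $\psi'$ be the projection of $\psi$ onto the eigenvalues of $\Omega$ that are at least $e^{-R/\epsilon^2}$. Markov's inequality gives $\|\psi-\psi'\|\le\epsilon$. With $v=\Omega^{-1}\psi'$ we have $\psi'=\sum_Ap_A\la A,v\ra A$, and
\[
\sum_Ap_A|\la A,v\ra|\le\la v,\Omega v\ra^{1/2}\le e^{R/2\epsilon^2}.
\]
Sample $L$ terms independently, with probabilities proportional to the absolute values of their coefficients. The resulting unbiased estimator of $\psi'$ has no larger coefficient sum, and its mean squared error is at most $e^{R/\epsilon^2}/L$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cancel}]
For (a), the orbitals of $F$ span a space of dimension at most $NL$. Apply Theorem~\ref{thm:main} there, with \eqref{eq:easy}.

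For (b), project the orbitals of $F$ onto $\cH$ and normalize. This does not decrease $|\la F,\psi\ra|$, and now $R(F)\le C\log(2L)\log^2M$. The approximant of $F$ from Theorem~\ref{thm:main} has overlap at least $\epsilon$ with $\psi$. Hence $\epsilon\le e^{R(F)/2\epsilon^2}e^{-\Gamma}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:svd}]
The first inequality holds because $V$ is an isometry. For the second, truncate the SVD of $V\psi$ block by block. This gives a matrix $\Xi$ of rank $2^Nr_\epsilon$ and total particle number $N$, with $\|\Xi-V\psi\|\le\epsilon$ and $\|\Xi\|\le1$. Then $\varphi=V^\dg\Xi$ satisfies $\|\varphi-\psi\|\le\epsilon$ and $1/2\le\|\varphi\|\le1$.

Let $\hat n$ count the particles in the modes $(v,-v)$ of $\cH\oplus\cH$. On the $N$-particle sector its spectrum lies in $\{0,\dots,N\}$ and its kernel is the range of $V$. There it equals $N/2$ plus a sum of $2M$ product operators. A rescaled Chebyshev polynomial $p$ of degree $d=O(\sqrt N\log M)$ has $p(0)=1$ and $|p|\le1/M$ on $[1,N]$. So $p(\hat n)\Xi$ is within $1/M$ of $V\varphi$, and has rank at most $(2M+1)^d2^Nr_\epsilon$.

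The squared singular values of $V\varphi/\|\varphi\|$ beyond this rank have total mass at most $4/M^2$, and there are at most $2^M$ of them. Hence
\[
\Delta(\varphi/\|\varphi\|)\le\log r_\epsilon+O(\sqrt N\log^2M).
\]
Apply Theorem~\ref{thm:main} to $\varphi/\|\varphi\|$ with $\epsilon/2$ in place of $\epsilon$.
\end{proof}

\section{Discussion}

\subsection{Proof limitations}

One factor of $\log M$ in Theorem~\ref{thm:main} is necessary. Let $M=N+2$ be even, and let $\psi$ be proportional to $\sum_{a\le M/2}c_{2a-1}c_{2a}$ applied to the filled state. Since $\dim\cF=4\cdot2^N$, we have $\Delta\le\log4$. States with two holes are antisymmetric $M\times M$ matrices. Determinants are those of rank two, while $\psi$ has $M$ equal singular values. Thus $R\ge\log(M/2)$ and $L_\epsilon\ge(1-\epsilon^2)M/2$. The other logarithm comes from the rounds of copying and erasing, and we do not know whether it is needed.

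The term $\sqrt N$ in Corollary~\ref{cor:svd} arises because a low-rank approximation of a flattening need not itself be a flattening. That corollary therefore gives no matching upper bound below $\exp(\tilde O(\sqrt N))$. Theorem~\ref{thm:main} and Corollary~\ref{cor:cancel} have no such term. All the approximation bounds have $\epsilon^{-2}$ in the exponent, so they are meant for constant accuracy.

\subsection{Open Questions}

\paragraph{Sharp Form} Is $R(\psi)\lesssim(1+\Delta)\log M$? This would follow if Theorem~\ref{thm:structure} held with no dependence on $M$.

\paragraph{Pfaffians} Is there an inverse theorem for sums of Pfaffians, or of general Gaussian states? Their particle flattenings can be very large, so another matrix is needed. Those of \cite{wei} are natural candidates.

\paragraph{Finding the Expansion} Our proof shows that a short expansion with controlled coefficients exists. Can it be found in quasi-polynomial time, from copies of $\psi$ or from a network that evaluates it?

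\begin{thebibliography}{99}\small
\bibitem{aklv} I. Arad, A. Kitaev, Z. Landau, U. Vazirani. An area law and sub-exponential algorithm for 1D systems. arXiv:1301.1162.
\bibitem{austin} T. Austin. Multi-variate correlation and mixtures of product measures. \emph{Kybernetika} 56, 2020.
\bibitem{bdr} S. Beigi, N. Datta, C. Rouz\'e. Quantum reverse hypercontractivity: its tensorization and application to strong converses. \emph{Commun. Math. Phys.} 376, 2020.
\bibitem{briet} J. Bri\"et, D. Castro-Silva, M. Walter, F. Witteveen. Testing bosonic and fermionic Gaussian states with a constant number of copies. arXiv:2610.06794.
\bibitem{cao} C. Cao, Y. Tang, J. Eisert. The magic cost of fermionic randomness. arXiv:2610.05093.
\bibitem{clr} E. Carlen, E. Lieb, R. Reuvers. Entropy and entanglement bounds for reduced density matrices of fermionic states. arXiv:1403.3816.
\bibitem{carleo} G. Carleo, R. Rossi. A fixed universal determinant is variationally complete for continuum fermions. arXiv:2608.14476.
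\bibitem{eldan} R. Eldan. Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. \emph{Geom. Funct. Anal.} 28, 2018.
\bibitem{friedgut} E. Friedgut. On the measure of intersecting families, uniqueness and stability. \emph{Combinatorica} 28, 2008.
\bibitem{giuliani} C. Giuliani, J. Nys, R. Martinazzo, G. Carleo, R. Rossi. Precise quantum chemistry calculations with few Slater determinants. arXiv:2503.14502.
\bibitem{gross} L. Gross. Hypercontractivity and logarithmic Sobolev inequalities for the Clifford--Dirichlet form. \emph{Duke Math. J.} 42, 1975.
\bibitem{haque} M. Haque, O. Zozulya, K. Schoutens. Entanglement between particle partitions in itinerant many-particle states. arXiv:0905.4024.
\bibitem{iyer} V. Iyer, B. O'Gorman, O. Parekh, K. Thompson, A. Zhao. Optimal testing of fermionic and bosonic Gaussian states. arXiv:2609.39113.
\bibitem{king} C. King. Inequalities for trace norms of $2\times2$ block matrices. \emph{Commun. Math. Phys.} 242, 2003. arXiv:quant-ph/0302069.
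\bibitem{kohn} W. Kohn. Nobel Lecture: Electronic structure of matter. \emph{Rev. Mod. Phys.} 71, 1999.
\bibitem{lemm} M. Lemm. On the entropy of fermionic reduced density matrices. arXiv:1702.02360.
\bibitem{petz} D. Petz. Sufficient subalgebras and the relative entropy of states of a von Neumann algebra. \emph{Commun. Math. Phys.} 105, 1986.
\bibitem{pisier} G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--81.
\bibitem{reardon} O. Reardon-Smith. Exponential lower bounds on ranks in fermionic and bosonic linear optics. arXiv:2610.03699.
\bibitem{sinha} P. Sinha, B. Lovitz. Improved bounds on stabilizer extent and Clifford rank. arXiv:2610.06819.
\bibitem{visconti} F. Visconti. Hilbert--Schmidt norm estimates for fermionic reduced density matrices. arXiv:2504.03488.
\bibitem{wei} F. Wei, K.-W. Wu, Z. Liu, Z.-W. Liu. Robust exponential lower bounds for fermionic and bosonic Gaussian ranks. arXiv:2610.02172.
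\bibitem{west} M. West, M. Larocca. Fermionic Gaussianity can be tested with mode-independent sample-complexity. arXiv:2610.02050.
\bibitem{rad} M. Yaghubi Rad et al. Testing quantum Gaussianity with constant sample complexity. arXiv:2609.40270.
\bibitem{zb} A. Zweig, J. Bruna. Towards antisymmetric neural ansatz separation. arXiv:2208.03264.
\end{thebibliography}

\end{document}
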